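# Active Search with Switching Costs When the Sampling Rule Ignores the Error Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaidhiyan and Sundaresan showed that switching costs do not change the leading term $(\log L)/D_i$ of the cost of active sequential hypothesis testing at error tolerance $1/L$. Their policy uses $L$ only to decide when to stop. We ask how small the remainder can be for any policy with this property. For finitely many hypotheses and actions, positive switching costs, and square-integrable log-likelihood ratios, we define an index $\kappa_i$ and show that, when it is finite, the remainder cannot be $o((\log L)^{1/\kappa_i})$. We attain this order when the log-likelihood ratios have all moments and the least favourable mixture of alternatives is unique. Under these assumptions the optimal exponents that occur are exactly $0$ and the numbers $1/k$ with $k$ a multiple of $2$ or of $3$. Thus $1/4$, $1/6$ and $1/9$ occur, while $1/5$ and $1/7$ do not.

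## I. Introduction

In active sequential hypothesis testing (ASHT), a decision maker repeatedly selects an action, observes a sample whose law depends on that action and on the true hypothesis, and eventually names a hypothesis. In visual search, for example, an action is a place to look, and changing it requires an eye movement.

Chernoff [1] identified the best rate $D_i$ at which evidence for a hypothesis $H_i$ can be collected; see also [2], [3]. Vaidhiyan and Sundaresan [4] added a charge for every change of action. Their *Sluggish Procedure A* reconsiders its action with probability $\eta$ at each step. At error tolerance $1/L$, its expected total cost is at most $(1+g_{\max}\eta+o(1))(\log L)/D_i$, where $g_{\max}$ is the largest charge.

For a given $\eta$, that procedure selects its actions without reference to $L$. The tolerance can therefore be set by someone other than the designer, and an experiment can be resumed when a stricter standard is imposed. In this paper we determine how far the guarantee of [4] can be improved while keeping this feature.

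First-order optimality with switching costs has been extended to composite hypotheses by Prabhu et al. [5] and to anomaly search with multiple plays by Lambez and Cohen [6]. Without switching costs, higher-order terms were studied by Keener [7] and by Lalley and Lorden [8]. The closest work is that of Peng and Cheng [9], who allow the actions to depend on $L$ and do not charge for switches. They classify the excess sample size for up to five hypotheses by repeatedly restricting Chernoff's game, and find a continuum of exponents with six. For bounded log-likelihood ratios, their Proposition 1 gives a *bounded* excess whenever the least favourable mixture is unique. This is the case that we classify. They also cite a work whose title announces a doubly logarithmic switching law [10], which we have not been able to consult. Our lower bounds are powers of $\log L$.

Several of our tools have precedents. Steering the likelihood ratios towards a diagonal appears in [8]. Corrections that repeatedly take the square root of an error are familiar from multistage testing [11]. A shortfall estimate and a restart argument similar to ours appear in [9]. Iterated linear programming duality and schedules on nested time scales are used to find the termination time of vector addition systems [12], [13].

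*Our contribution.* We prove a lower bound on the remainder for every sampling rule that ignores $L$, whatever stopping rule accompanies it (Theorem 1). Under moment and uniqueness assumptions we construct a rule of matching order (Theorem 3), and we list exactly the exponents that occur (Theorem 4). If both optimal strategies in Chernoff's game are unique and the optimal action is mixed, the exponent is $1/2$ (Proposition 5).

## II. ASHT with a Tolerance-Free Sampling Rule

### A. The Model

#### 1) The model description

There are $M\ge2$ hypotheses and a finite action set $\mathcal A$. Under $H_i$, given the past and the action $A_t=a$, the observation $X_t$ has density $q_i^a$. We write $P_i$ and $E_i$ for probability and expectation under $H_i$, and put

$$Z_{ij}(t)=\sum_{s\le t}\log\frac{q_i^{A_s}(X_s)}{q_j^{A_s}(X_s)},\qquad D_i=\max_{\lambda\in\mathcal P(\mathcal A)}\min_{j\ne i}\sum_a\lambda(a)D(q_i^a\|q_j^a).$$

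A *sampling rule* $\sigma$ selects each action from the past observations, the past actions and independent randomization. It never stops. A policy *uses* $\sigma$ if it follows $\sigma$ until a stopping time $\tau$ and then announces a decision $\delta$. Both $\tau$ and $\delta$ may be randomized and may depend on the tolerance.

#### 2) Assumptions

The first two assumptions are taken from [4] and hold throughout.

- **(I)** For all $i,j,a$, the variable $\log(q_i^a/q_j^a)$ has a finite second moment under $q_i^a$.
- **(IIa)** For all $i\ne j$, some action has $q_i^a\ne q_j^a$.

Consequently the laws belonging to one action are mutually absolutely continuous, and $0<D_i<\infty$. Assumption (IIb) of [4] is not needed. For achievability we also use the following.

- **(III)** The variables in (I) have finite moments of all orders.
- **(U$_i$)** Exactly one probability vector $w=(w_j)_{j\ne i}$ satisfies $\sum_jw_jD(q_i^a\|q_j^a)\le D_i$ for all $a$.

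A probability vector satisfying these inequalities is called *least favourable*.

#### 3) Total cost and excess cost

The switching costs satisfy $g(a,a)=0$ and $0<g_{\min}\le g(a,a')\le g_{\max}<\infty$ for $a\ne a'$. The total cost of a policy is

$$C(\pi)=\tau+\sum_{t=1}^{\tau-1}g(A_t,A_{t+1}).$$

With $\ell=\log L>0$, the *excess cost* of a sampling rule is

$$R_i(\sigma,\ell)=\inf\bigl\{E_iC(\pi):\ \pi\text{ uses }\sigma,\ P_j(\delta\ne j)\le e^{-\ell}\ \forall j\bigr\}-\frac{\ell}{D_i}.$$

The *optimal exponent* $\gamma_i$ is the infimum of all $\gamma\ge0$ for which some fixed $\sigma$ has $R_i(\sigma,\ell)=O(\ell^\gamma)$ as $\ell\to\infty$.

This class contains Procedure A and Sluggish Procedure A. It also contains every variant in which $\eta$ depends on time or on the observations. It does not allow $\sigma$ to be redesigned for each $L$.

#### 4) The index

Fix $i$. Write $D=D_i$, $J=\{j:j\ne i\}$ and $Z_j=Z_{ij}$. Define

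$$v_{aj}=D(q_i^a\|q_j^a)-D,\qquad v(\lambda)=\sum_a\lambda(a)v_a\in\mathbb R^J .$$

The matrix game $(v_{aj})$ has value zero, and a mixed action $\lambda$ is optimal exactly when $v(\lambda)\ge0$.

Call $S\subseteq\mathcal A$ *adequate* if some optimal $\lambda$ is supported in $S$. For such $S$, let $J(S)$ consist of the alternatives $j$ with $v_j(\lambda)=0$ for every optimal $\lambda$ supported in $S$. Put $J_0=J(\mathcal A)$ and

$$\Phi(S)=\{a\in S: v_{aj}=0\text{ for all }j\in J(S)\},$$

$$Q=\{a: q_j^a\text{ is the same for all }j\in J_0\},\qquad \Psi(S)=\Phi(S)\cap Q .$$

If $S$ is inadequate, put $\Phi(S)=\Psi(S)=\varnothing$. The index of $H_i$ is

$$\kappa_i=\min\bigl\{\max\{2(p+m),\,3m\}:\ p,m\ge0,\ \Psi^m(\Phi^p(\mathcal A))\text{ is inadequate}\bigr\},\tag{1}$$

where $p,m$ are integers and $\min\varnothing=\infty$. Since $\mathcal A$ is adequate, $\kappa_i\ge2$.

We use strict complementarity [14] in the following form.

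**(SC)** *In a finite zero-sum matrix game, each player has an optimal strategy supported on exactly those pure strategies that yield the value against every optimal strategy of the opponent.*

By (SC) we may fix a least favourable $w$ with support $J_0$. Define

$$W=w\cdot Z,\qquad V(t)=\sum_{s\le t}v_{A_s},\qquad \xi(t)=Z(t)-Dt\mathbf 1-V(t).$$

Under $P_i$, the process $\xi$ is a martingale whose increments have bounded conditional second moments. All vector norms $|\cdot|$ are maximum norms. The letters $c$ and $C$ denote positive constants that may change from line to line.

### B. Results

#### 1) The converse

**Theorem 1.** *Assume (I), (IIa) and $\kappa_i<\infty$. There are $c,T_0>0$, depending only on the model and the switching costs, such that every sampling rule $\sigma$ satisfies*

$$\sup_{0<\ell\le T}R_i(\sigma,\ell)\ge c\,T^{1/\kappa_i}\qquad\text{for all }T\ge T_0 .$$

The proof is in Appendix A. The constants are uniform in $\sigma$, so the bound applies even if an upper limit on $L$ is known in advance.

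Here is an informal explanation of (1). An excess of $N$ up to time $T$ pays for about $N$ runs of a repeated action. An action whose *means* differ across $J_0$ can then be used about $NT^{1/2}$ times. One that separates the members of $J_0$ only through *noise* can be used about $NT^{2/3}$ times. These actions build a surplus of evidence against other alternatives. The surplus permits longer runs of further actions, and each such step gains a factor $N$. The process must eventually supply $T$ samples.

#### 2) Achievability

Let $\mathcal A^*=\{a:w\cdot v_a=0\}$. Every optimal mixed action is supported in $\mathcal A^*$. Define the *imbalance* $y(t)=(Z_j(t)-W(t))_{j\in J_0}$. It lies in $\mathcal H=\{y\in\mathbb R^{J_0}:w\cdot y=0\}$.

**Lemma 2.** *Assume (U$_i$). There are continuous functions $f_a:\mathcal H\to[0,\infty)$, $a\in\mathcal A^*$, with $\sum_af_a(y)\le C|y|$ and*

$$\sum_af_a(y)v_{aj}=-y_j\quad(j\in J_0),\qquad \sum_af_a(y)v_{aj}\ge0\quad(j\notin J_0).$$

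*Proof.* The restrictions to $J_0$ of the vectors $v_a$, $a\in\mathcal A^*$, span $\mathcal H$. Otherwise some $\nu\in\mathbb R^{J_0}$, not a multiple of $w$, would be orthogonal to all of them. After subtracting a multiple of $w$ we could assume $\sum_j\nu_j=0$. Then $w+s\nu$ would be least favourable for small $s$, contrary to (U$_i$).

Hence the equations on $J_0$ have a signed solution that is linear in $y$. By (SC) and averaging, there is an optimal $\lambda^*$ with support $\mathcal A^*$ and $v_j(\lambda^*)>0$ for all $j\notin J_0$. Add a large multiple of $|y|\lambda^*$ to the signed solution. ∎

A *correction* reads the current imbalance $y$ and uses each $a\in\mathcal A^*$ for $\lfloor f_a(y)\rfloor$ consecutive samples.

Fix an integer $k$ with $2\le k\le\kappa_i$, and set

$$r=\lceil k/2\rceil-1,\qquad m=\lceil k/3\rceil-1,\qquad p=r-m,\qquad \beta_l=\lfloor k/2\rfloor+l .$$

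Then $\beta_p=\lfloor2k/3\rfloor$ and $\beta_r=k-1$. Let $S_0=\mathcal A$, let $S_l=\Phi(S_{l-1})$ for $1\le l\le p$, and let $S_l=\Psi(S_{l-1})$ for $p<l\le r$. All these sets are adequate, because $\max\{2r,3m\}<k\le\kappa_i$. By averaging, choose an optimal $\lambda^l$ supported in $S_l$ with $v_j(\lambda^l)>0$ for all $j\notin J(S_l)$.

> **Plan $i$** (with a small $\varepsilon>0$ and a large integer $n_0$).
>
> In round $n=n_0,n_0+1,\dots$:
>
> - Draw an independent $U_n$, uniform on $[1,2]$. Put $b_l=\varepsilon^ln^{\beta_l}$ for $l<r$, and $b_r=U_n\varepsilon^rn^{k-1}$.
> - Run blocks $0,\dots,r$ in order. Block $l$ uses each action $a$ for $\lfloor\lambda^l(a)b_l\rfloor$ consecutive samples.
> - After block $0$, and after block $p$ if $p\ge1$, perform a *reset*, which consists of $k$ successive corrections.
> - After each sample $t$, raise an *alarm* and abandon the plan if $|\xi(t)-\xi(s)|>n^{1/4}\sqrt{t-s}$ for some $0\le s<t$.
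>
> If (U$_i$) fails, take $k=2$ and omit the resets.
>
> **Sampling rule $\sigma^*$.** Attempt Plans $1,\dots,M,1,\dots$ cyclically, moving on at each alarm. Every attempt starts its time count and its statistics from zero.

**Theorem 3.** *Assume (IIa) and (III). For each $i$ satisfying (U$_i$), choose an integer $k_i$ with $2\le k_i\le\kappa_i$. For every other $i$, put $k_i=2$. With $k=k_i$ and suitable $\varepsilon,n_0$ in Plan $i$, the single rule $\sigma^*$ satisfies*

$$R_i(\sigma^*,\ell)=O(\ell^{1/k_i})\qquad\text{for all }i.$$

The proof is in Appendix B.

#### 3) The possible exponents

**Theorem 4.** *Assume (IIa), (III) and (U$_i$). Then $\gamma_i=1/\kappa_i$, with $1/\infty=0$. If $\kappa_i<\infty$, then*

$$\inf_\sigma\sup_{0<\ell\le T}R_i(\sigma,\ell)=\Theta(T^{1/\kappa_i}).$$

*Over all models satisfying these assumptions, the set of values of $\gamma_i$ is*

$$\{0\}\cup\Bigl\{\frac1{2d}:d\in\mathbb N\Bigr\}\cup\Bigl\{\frac1{3d}:d\in\mathbb N\Bigr\}.$$

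*Each value occurs with unit-variance Gaussian observations.*

*Proof.* The quantity $R_i(\sigma,\ell)+\ell/D_i$ is nondecreasing in $\ell$. So $R_i(\sigma,\ell)=O(\ell^\gamma)$ implies $\sup_{\ell\le T}R_i(\sigma,\ell)=O(T^\gamma)$. The first two claims now follow from Theorems 1 and 3. By (1), a finite index is a multiple of $2$ or of $3$. A model with two hypotheses and one action has infinite index. It remains to realize the indices $2d$ and $3d$.

*Index $2d$.* Label both the actions and the alternatives by pairs $(l,s)\in\{1,\dots,d\}\times\{+1,-1\}$, and call $l$ the level. Put

$$v_{(l,s),(l',s')}=\begin{cases}0,&l'<l,\\ ss',&l'=l,\\ 1,&l'>l.\end{cases}$$

Let $q_i^a=\mathcal N(0,1)$ and $q_j^a=\mathcal N(\sqrt{4+2v_{aj}},1)$. Then $D(q_i^a\|q_j^a)=2+v_{aj}$, and (IIa) and (III) hold.

The equal mixture of the two level-$l$ actions has $v_j=0$ at levels up to $l$, and $v_j=1$ at higher levels. The two level-$1$ columns sum to zero, so $D=2$. The inequalities $w\cdot v_{(1,\pm1)}\le0$ force $w$ to be uniform on level $1$. Thus (U$_i$) holds and $J_0$ is level $1$.

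Let $B_l$ be the set of actions of level at least $l$, so that $B_{d+1}=\varnothing$. For $l\le d$ the set $B_l$ is adequate. On $B_l$ the columns below level $l$ vanish, and the two columns at level $l$ sum to zero. Hence $J(B_l)$ consists of the levels up to $l$, and $\Phi(B_l)=B_{l+1}$. Also $Q=B_2$. It follows that $\Psi^m\Phi^p(\mathcal A)$ is inadequate exactly when $p+m\ge d$. Therefore $\kappa_i=2d$.

*Index $3d$.* Add an action $\star$ with $v_{\star j}=0$ at level $1$ and $v_{\star j}=1$ at higher levels. Define its densities by the same formula, but reverse the sign of the mean under the alternative $(1,-1)$. This leaves $D$, $w$ and $J_0$ unchanged. We still have $Q=B_2$, since $\star$ gives the two level-$1$ alternatives the means $2$ and $-2$.

The action $\star$ is optimal by itself and has $v_{\star j}>0$ outside $J_0$. Hence $\Phi^p(\mathcal A)=B_2\cup\{\star\}$ for every $p\ge1$, and this set is adequate. For $1\le m\le d$ and every $p\ge0$, we get $\Psi^m\Phi^p(\mathcal A)=B_{m+1}$. Inadequacy therefore occurs exactly when $m\ge d$, and $\kappa_i=3d$. ∎

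### C. Discussion of the Assumptions

Two common restrictions on the model shorten the list of exponents.

**Proposition 5.**

*(a) If (U$_i$) holds, and the optimal mixed action is unique and uses at least two actions, then $\kappa_i=2$.*

*(b) If every action distinguishes every pair of hypotheses, as Chernoff assumed, then $\kappa_i\in\{2,3,\infty\}$.*

*Proof.* (a) By (SC), the optimal $\lambda$ has support $\mathcal A^*$. Suppose that $\Phi(\mathcal A)$ is adequate. Then $v_{aj}=0$ on $\mathcal A^*\times J_0$. Since $v_j(\lambda)>0$ outside $J_0$, every small perturbation of $\lambda$ within $\mathcal A^*$ is optimal. This contradicts uniqueness.

(b) If $|J_0|\ge2$, then $Q=\varnothing$ and $\kappa_i\le3$. If $|J_0|=1$, then $Q=\mathcal A$ and $\Phi(\mathcal A)=\mathcal A^*$. This set supports all optimal mixed actions, so both $\Phi$ and $\Psi$ fix it. Hence $\kappa_i=\infty$. ∎

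Without (U$_i$), our results give only $1/\kappa_i\le\gamma_i\le1/2$ under (IIa) and (III). In that setting polynomial remainders can arise even when switching is free [9]. When (U$_i$) holds and $\kappa_i=\infty$, we show that the exponent is zero but do not determine the finer order.

## III. Conclusion

We studied the remainder in the cost of ASHT with switching costs, for sampling rules that ignore the error tolerance. When the least favourable mixture is unique and the log-likelihood ratios have all moments, its optimal exponent is $1/\kappa_i$. A finite index is a multiple of $2$ or of $3$, and every such multiple occurs. The exponent for models with several least favourable mixtures remains open in general.

## Appendix

### A. Proof of Theorem 1

All probabilities are under $H_i$, and no constant depends on $\sigma$ or $T$. Put

$$n=\lfloor T/(2D)\rfloor,\qquad N=1+\Bigl(\sup_{0<\ell\le T}R_i(\sigma,\ell)\Bigr)^+ .$$

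We take $T$ large. Since $\kappa_i\ge2$, we may assume $N\le\sqrt n$.

Realize the observations as $X_t=X_{t,A_t}$, where the variables $X_{t,a}\sim q_i^a$ are independent. Let $\mathcal F_t$ be generated by all auxiliary randomization and by the $X_{s,a}$ with $s\le t$.

The process $\rho=-w\cdot V$ is nonnegative and nondecreasing, and

$$Ds=W(s)+\rho(s)-w\cdot\xi(s).\tag{2}$$

Define $F(s)=\max_j(-V_j(s))$. Then $F\ge0$, $F(0)=0$, and $F$ has bounded increments. Since $w\cdot V\le0$,

$$|V_j(s)|\le CF(s)\qquad(j\in J_0).\tag{3}$$

For each integer $1\le t\le2n$, choose a policy that uses $\sigma$, meets the tolerance $e^{-Dt}$, and has expected cost at most $t+N$. Let $\tau_t$ be its stopping time. All these policies observe the same sample path. Define

$$e_t=\rho(\tau_t)+\sum_{j\in J_0}|Z_j(\tau_t)-Dt|+\sum_{j\in J}(Dt-Z_j(\tau_t))^+ .$$

**Lemma 6.** *Both $e_t$ and the number of switches up to $\tau_t$ have expectation at most $CN$.*

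*Proof.* Write $\ell=Dt$ and $\tau=\tau_t$. For $z\ge0$, a change of measure gives

$$P_i(Z_j(\tau)\le\ell-z)\le P_i(\delta\ne i)+e^{\ell-z}P_j(\delta=i)\le e^{-\ell}+e^{-z}.$$

It also gives $P_i(Z_j(\tau)\le-z)\le e^{-z}$. Integrating, $E_i(\ell-Z_j(\tau))^+\le\ell e^{-\ell}+2\le3$.

Since $E_i\tau<\infty$, we have $E_i\xi(\tau)=0$. Combine (2), the bound on the cost, and the identity $|z|=z+2(-z)^+$ to obtain

$$\sum_jw_jE_i|Z_j(\tau)-\ell|+E_i\rho(\tau)+Dg_{\min}E_i[\text{number of switches}]\le DN+6 .$$

The lemma follows because $w_j>0$ on $J_0$. ∎

**A good event.** Let $u=8\lceil n^{2/3}\rceil$. A *cell* is a set $\{s+1,\dots,s+u\}\subseteq[1,n]$ with $s$ a multiple of $u$.

For each $a\in\Phi(\mathcal A)\setminus Q$, choose $j,j'\in J_0$ with $q_j^a\ne q_{j'}^a$. Under action $a$, the increments of $Z_j-Z_{j'}$ have mean zero and positive finite variance. Call a cell *$a$-bad* if using $a$ throughout it would give

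$$|Z_j(t)-Z_{j'}(t)|\ge\sqrt u\qquad\text{for all }s+u/2\le t\le s+u .$$

This event is defined through the variables $X_{t,a}$, whether or not $\sigma$ keeps using $a$.

By Donsker's theorem, the walk of these increments started at zero stays above $\sqrt u$ throughout the second half of the cell with probability at least some $c_0>0$. The same holds for staying below $-\sqrt u$. Choosing the sign of $Z_j(s)-Z_{j'}(s)$, we see that a cell is $a$-bad with conditional probability at least $c_0$ given $\mathcal F_s$.

Let $G_a$ count the cells whose first action is $a$, and let $G_a'$ count the $a$-bad cells among them. Define $c_1>0$ by $e^{-c_1}=1-c_0(1-e^{-1})$. Conditioning cell by cell gives $E_i\exp(c_1G_a-G_a')\le1$.

For a sufficiently large constant $B$, the following hold together with probability at least $1/2$.

- **(E1)** $\max_{s\le4n}|\xi(s)|\le B\sqrt n$.
- **(E2)** $W(s)\ge W(4n)-B$ for all $s\ge4n$.
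- **(E3)** $\sum_{t\le n}e_t\le BNn$, $e_{2n}\le BN$, and there are at most $BN$ switches up to $\tau_{2n}$.
- **(E4)** $c_1G_a\le G_a'+B$ for all $a\in\Phi(\mathcal A)\setminus Q$.

Indeed, (E1) follows from Doob's inequality. By convexity $e^{-W}$ is a supermartingale, and its maximal inequality gives (E2). Markov's inequality gives (E3) and (E4).

Fix a path with these four properties. The rest of the proof is deterministic.

**Lemma 7.** *For $t\le2n$, both $|(\tau_t\wedge4n)-t|$ and $F(t)$ are at most $C(e_t+\sqrt n)$.*

*Proof.* If $\tau_t\le4n$, then (2) and (E1) give $D|\tau_t-t|\le e_t+B\sqrt n$. Moreover,

$$-V_j(\tau_t)=D\tau_t-Z_j(\tau_t)+\xi_j(\tau_t)\le D|\tau_t-t|+e_t+B\sqrt n .$$

The bound on $F(t)$ follows because $F$ has bounded increments.

If $\tau_t>4n$, then (2), (E1), (E2) and the monotonicity of $\rho$ give

$$e_t\ge W(\tau_t)+\rho(\tau_t)-Dt\ge2Dn-B\sqrt n-B\ge Dn .$$

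Both quantities in the lemma are at most $Cn$, so the claim holds in this case too. ∎

Taking $t=2n$ shows that $\tau_{2n}\ge n$. Hence $A_1,\dots,A_n$ consists of at most $CN$ *runs*, meaning maximal stretches of one action. Lemma 7 and (E3) also give a constant $C_0$ with

$$\sum_{t\le n}(F(t)-C_0\sqrt n)^+\le CNn .\tag{4}$$

Let $F^*=\max_{t\le n}F(t)$. Since $F(0)=0$ and the increments are bounded, $F\ge F^*/2$ at no fewer than $cF^*$ times. So (4) implies

$$F^*\le C\sqrt{Nn}.\tag{5}$$

Write $\operatorname{out}(S)$ for the number of times $t\le n$ with $A_t\notin S$.

**Lemma 8.** *On the chosen path:*

*(a) $\operatorname{out}(\Phi(\mathcal A))\le CN\sqrt n$.*

*(b) $\operatorname{out}(Q)\le CNn^{2/3}$.*

*(c) If $S$ is adequate, then $\operatorname{out}(\Phi(S))\le CN(\operatorname{out}(S)+N\sqrt n)$.*

*(d) If $S$ is inadequate, then $n\le C(\operatorname{out}(S)+N\sqrt n)$.*

*Proof.* (a) Consider a run of length $s\ge4$ of an action outside $\Phi(\mathcal A)$. Along it, some $V_j$ with $j\in J_0$ is linear with nonzero slope. By (3), $F\ge cs$ on at least half of the run. If $s\ge C_1\sqrt n$ for a large constant $C_1$, the run contributes at least $cs^2\ge cs\sqrt n$ to (4). These long runs therefore have total length at most $CN\sqrt n$. So do the shorter runs, since there are at most $CN$ of them.

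(b) By (a), it suffices to count the uses of an action $a\in\Phi(\mathcal A)\setminus Q$. Take an $a$-bad cell $\{s+1,\dots,s+u\}$ in which only $a$ is used, and let $s+5u/8\le t\le s+7u/8$.

If $\tau_t\in[s+u/2,s+u]$, then $e_t\ge|Z_j(\tau_t)-Z_{j'}(\tau_t)|\ge\sqrt u$. Otherwise $|(\tau_t\wedge4n)-t|\ge u/8$, and Lemma 7 gives $e_t\ge cu-\sqrt n\ge\sqrt u$. The cell thus contributes at least $u^{3/2}/4\ge n$ to $\sum_te_t$.

By (E3) there are at most $CN$ such cells. At most $CN$ cells contain a switch. Hence $G_a'\le CN$, and (E4) gives $G_a\le CN$. Every use of $a$ lies in a cell that begins with $a$, in a cell containing a switch, or in the last $u$ steps. There are therefore at most $CNu$ uses.

(c) Apply (SC) to the game restricted to $S$. It gives a probability vector $\nu$ with support $J(S)$ and $\nu\cdot v_a\le0$ for $a\in S$. For $t\le n$ we then have $\nu\cdot V(t)\le C\operatorname{out}(S)$, while every coordinate of $V(t)$ is at least $-F^*$. Consequently

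$$|V_j(t)|\le C(\operatorname{out}(S)+F^*)\qquad(j\in J(S),\ t\le n).$$

An action in $S\setminus\Phi(S)$ changes one of these coordinates at a nonzero rate. Each of its runs therefore has length at most $C(\operatorname{out}(S)+F^*)$. Multiply by the number of runs and use (5).

(d) The claim is trivial if $S$ is empty. Otherwise the restricted game has negative value, so some probability vector $\nu$ has $\nu\cdot v_a\le-c$ on $S$. Then

$$-F^*\le\nu\cdot V(n)\le-cn+C\operatorname{out}(S),$$

and (5) completes the proof. ∎

Choose $(p,m)$ attaining (1), with $p+m$ as small as possible. Every set preceding $\Psi^m\Phi^p(\mathcal A)$ in its defining chain is then adequate. Parts (a) and (c) give

$$\operatorname{out}(\Phi^{p'}(\mathcal A))\le CN^{p'}\sqrt n\qquad(p'\ge1)$$

for as long as the preceding sets are adequate. If $m=0$, part (d) yields $n\le CN^p\sqrt n$.

If $m\ge1$, use part (b) at the first application of $\Psi$. All later sets already lie in $Q$, so part (c) handles the remaining applications. Part (d) then yields

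$$n\le C\bigl(N^{p+m}\sqrt n+N^mn^{2/3}\bigr).$$

In either case $N\ge c\,n^{1/\max\{2(p+m),3m\}}=c\,n^{1/\kappa_i}$. This proves Theorem 1. ∎

### B. Proof of Theorem 3

We first analyse one attempt of Plan $i$. Let $\zeta$ be its alarm time, and for large $x$ let

$$\theta=\inf\{t:\min_jZ_j(t)\ge x\}.$$

We shall establish three properties.

- **(P1)** Under every hypothesis, $\min_jZ_j(t)\ge Dt/2-C$ for all $t<\zeta$.
- **(P2)** $P_i(\zeta<\infty)\le1/2$.
- **(P3)** Under $H_i$, the expected total cost up to $\theta\wedge\zeta$ is at most $(x/D)P_i(\theta<\zeta)+Cx^{1/k}$.

The plan uses only actions in $\mathcal A^*$. Hence

$$W(t)=Dt+w\cdot\xi(t),\qquad Z_j(t)-W(t)=V_j(t)+\xi_j(t)-w\cdot\xi(t).\tag{6}$$

Assume (U$_i$) for now. Divide each round into three parts. Part I is block $0$ and its reset. Part II consists of blocks $1,\dots,p$ and their reset. Part III consists of the remaining blocks. Parts II and III may be empty.

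Let $\Xi_n$ be the largest displacement of $\xi$ during blocks $1,\dots,p$ of round $n$, measured from the start of those blocks and stopped at the alarm. Put $\Xi_n=0$ if those blocks are absent or are not reached.

**Lemma 9.** *If $n_0$ is large, the following bounds hold in round $n$ before the alarm. The constants do not depend on $n_0$ or on $\varepsilon\le1$.*

*(a) Part I has length at most $Cn^{k/2}$, and $|y|\le Cn^{k/2}$ during it.*

*(b) Part II has length at most $Cn^{2k/3}$, and $|y|\le C(n+\Xi_n)\le Cn^{k/2}$ during it.*

*(c) Each reset has length at most $Cn^{k/2}$, and $|y|\le n$ during Part III and at the end of the round.*

*Proof.* A correction begun at imbalance $y$ takes at most $C|y|$ samples. By Lemma 2, (6) and the absence of an alarm, the imbalance stays below $C(|y|+\sqrt n)$ and ends below $C+Cn^{1/4}\sqrt{|y|}$. So the length of a reset begun at $y$, and the imbalance during it, are both at most $C(|y|+\sqrt n)$. If it begins with $|y|\le Cn^{k/2}$, it ends with imbalance at most

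$$Cn^{1/2+(k-1)2^{-k-1}}\le Cn^{5/8}\le n .$$

Suppose inductively that the round begins with $|y|\le n$. Block $0$ has length at most $2n^{k/2}$, which gives (a).

Blocks $1,\dots,p$ have total length at most $Cn^{2k/3}$. Their actions belong to $\Phi(\mathcal A)$, so they change $y$ by at most $2\Xi_n$. Before the alarm, $\Xi_n\le Cn^{1/4+k/3}\le Cn^{k/2}$. This gives (b).

The actions in Part III belong to $Q$ and leave $y$ unchanged. This gives (c) and closes the induction. ∎

Every time $t$ in round $n$, including an alarm time, therefore satisfies $t\le Cn^k$, with $C$ independent of $n_0$. Once $\varepsilon$ is fixed and $n_0$ is large, a completed round has length between $cn^{k-1}$ and $Cn^{k-1}$. In particular, $t\ge cn^k$ in rounds $n\ge2n_0$.

**Lemma 10.** *If $\varepsilon$ is small and $n_0$ is large, then $W(t)-\min_jZ_j(t)\le|y(t)|+C$ for all $t<\zeta$.*

*Proof.* Only alternatives $j\notin J_0$ need attention. Let $l$ be the largest index with $j\notin J(S_l)$, and let $t$ lie in a round $n\ge2n_0$. We bound $V_j(t)$ from below.

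A completed block or correction contributes at least $-C$, the loss being due to rounding. The copies of block $l$ in earlier rounds together contribute at least $c\varepsilon^ln^{\beta_l+1}-Cn$.

At most one block or correction is unfinished. A correction loses at most $Cn^{k/2}$, and a block of index at most $l$ loses at most $Cn^{\beta_l}$. Block $l+1$ loses at most $C\varepsilon^{l+1}n^{\beta_l+1}$. A block of index $l'\ge l+2$ loses nothing, since $j\in J(S_{l'-1})$ and $S_{l'}\subseteq\Phi(S_{l'-1})$.

Finally, $|\xi(t)|\le Cn^{k/2+1/4}$ before the alarm. By (6),

$$Z_j(t)-W(t)\ge(c-C\varepsilon)\varepsilon^ln^{\beta_l+1}-C\bigl(n^{\beta_l}+n^{k/2+1/4}\bigr),$$

where $c$ and $C$ do not depend on $\varepsilon$ or $n_0$. Choose $\varepsilon<c/C$. Since $\beta_l+1\ge k/2+1/2$, the right side is positive for all large $n$. In the finitely many earlier rounds, $Z_j-W$ is bounded before the alarm. ∎

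Fix this $\varepsilon$. Lemmas 9 and 10 and (6) give $\min_jZ_j(t)\ge Dt-Cn^{k/2+1/4}$ in round $n$. Since $t\ge cn^k$ for $n\ge2n_0$, property (P1) follows. In particular, $\theta\wedge\zeta\le Cx$.

**The alarm.** By (III) and Burkholder's inequality, for every $q\ge2$,

$$E_i|\xi(t\wedge\zeta)-\xi(s\wedge\zeta)|^q\le C_q(t-s)^{q/2}.$$

A union bound over $s<t\le Cn^k$ gives

$$P_i(\text{alarm in round }n)\le C_q\,n^{2k-q/4},\tag{7}$$

with $C_q$ independent of $n_0$. Taking $q$ and then $n_0$ large proves (P2). The maximum of $|W|$ up to time $(Cn^k)\wedge\zeta$ has $L^2$ norm at most $Cn^k$. So (7) and the Cauchy–Schwarz inequality also give

$$E_i[\,|W(\zeta)|;\ \zeta<\infty]<\infty .\tag{8}$$

**Lemma 11.** *With $z=x^{1/k}$, we have $E_i[W(\theta)-x;\ \theta<\zeta]\le Cz$.*

*Proof.* Suppose that $\theta<\zeta$ and that $\theta$ lies in round $n$. Then $\min_jZ_j(\theta-1)<x$, and the last increment of $W$ is at most $D+n^{1/4}$. Lemma 10 gives

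$$0\le W(\theta)-x\le|y(\theta-1)|+Cn^{1/4}.\tag{9}$$

Together with Lemma 9 and (6), this confines $n$ to a deterministic interval $I=[cz,Cz]$.

Let $W_n$ be the value of $W$ at the start of round $n$. For a round completed without an alarm, Lemma 9(c) and (6) give

$$W_{n+1}-W_n=D\sum_{l<r}\varepsilon^ln^{\beta_l}+D\varepsilon^rn^{k-1}U_n+O(n^{k/2}),\tag{10}$$

with a deterministic bound on the remainder. For large $n$, this increment also lies between $cn^{k-1}$ and $Cn^{k-1}$, by (6) and the bounds on the round length.

For $z^{k/2}\le h\le Cz^{k-1}$, we claim that

$$\sum_{n\in I}P_i(\text{round }n\text{ is reached},\ |W_n-x|\le h)\le\frac{Ch}{z^{k-1}}.\tag{11}$$

The event in the sum requires $|W_{n-1}-x|\le Cz^{k-1}$. On any path this holds for at most $C$ indices $n\in I$. Given the history before $U_{n-1}$ is drawn, (10) shows that the event confines $U_{n-1}$ to an interval of length $Ch/z^{k-1}$. These two facts prove (11).

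We now apply (9) and Lemma 9 to the three possible positions of $\theta$.

- In Part I, $W(\theta)-x\le Cz^{k/2}$ and $|W_n-x|\le Cz^{k/2}$.
- In Part II, $W(\theta)-x\le C(z+\Xi_n)$ and $|W_n-x|\le Cz^{2k/3}$. This part exists only if $k\ge3$, so that $2k/3\le k-1$.
- In Part III, $W(\theta)-x\le Cz$.

By Doob's inequality, the conditional expectation of $\Xi_n$ at the start of round $n$ is at most $Cn^{k/3}$. Using (11) twice, we obtain

$$E_i[W(\theta)-x;\ \theta<\zeta]\le C\left(z+z^{k/2}\frac{z^{k/2}}{z^{k-1}}+z^{k/3}\frac{z^{2k/3}}{z^{k-1}}\right)\le Cz .\qquad∎$$

Optional stopping gives $DE_i[\theta\wedge\zeta]=E_iW(\theta\wedge\zeta)$. By (8) and Lemma 11, this is at most $xP_i(\theta<\zeta)+Cz$. At most $Cz$ rounds begin by time $\theta\wedge\zeta$, and each contains a bounded number of switches. This proves (P3).

**The plan without (U$_i$).** Here round $n$ is a single block of length $U_nn+O(1)$, so $V_j(t)\ge-Cn$ for every $j$. Property (P1) follows from the alarm rule, and (7), (8) and (P2) hold as before. By (6), $W-\min_jZ_j\le Cn+2|\xi|$. Hence, on $\{\theta<\zeta\}$,

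$$W(\theta)-x\le C\sqrt x+2\max_{t\le(Cx)\wedge\zeta}|\xi(t)| .$$

The right side has expectation $O(\sqrt x)$ by Doob's inequality. This gives (P3) with $k=2$.

**Combining the plans.** Given a large $\ell$, put $x=\ell+\log(2M)$. Follow $\sigma^*$, and stop with decision $h$ as soon as an attempt of Plan $h$ has $\theta<\zeta$.

Suppose that $H_i$ is true. By (P1), each attempt produces a decision or an alarm within $Cx$ samples. By (P2), an attempt of Plan $i$ produces a decision with probability $P_i(\theta<\zeta)\ge1/2$. So the policy stops almost surely, and the expected number of attempts is at most $2M$.

In an attempt of Plan $h\ne i$, the process $e^{Z_{hi}}$ is a nonnegative martingale of mean one under $P_i$. The attempt therefore produces a decision with probability at most $e^{-x}$. Hence

$$P_i(\delta\ne i)\le2Me^{-x}=e^{-\ell}.$$

For the same attempt, (P1) and Markov's inequality give $P_i(\zeta>t)\le e^{C-D_ht/2}$. All attempts of wrong plans, together with the switches between attempts, thus have expected cost $O(1)$.

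The expected number of attempts of Plan $i$ is at most $1/P_i(\theta<\zeta)\le2$. By (P3), their expected total cost is at most $x/D_i+Cx^{1/k_i}$. Therefore $R_i(\sigma^*,\ell)=O(\ell^{1/k_i})$ for every $i$. ∎

## References

[1] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, vol. 30, 1959.

[2] M. Naghshvar and T. Javidi, "Active sequential hypothesis testing," *Ann. Statist.*, vol. 41, 2013.

[3] S. Nitinawarat, G. K. Atia, and V. V. Veeravalli, "Controlled sensing for multihypothesis testing," *IEEE Trans. Automat. Control*, vol. 58, 2013.

[4] N. K. Vaidhiyan and R. Sundaresan, "Active search with a cost for switching actions," *Information Theory and Applications Workshop*, 2015, arXiv:1505.02358.

[5] G. R. Prabhu, S. Bhashyam, A. Gopalan, and R. Sundaresan, "Sequential multi-hypothesis testing in multi-armed bandit problems: An approach for asymptotic optimality," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

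[6] T. Lambez and K. Cohen, "Anomaly search with multiple plays under delay and switching costs," *IEEE Trans. Signal Process.*, vol. 70, 2022.

[7] R. Keener, "Second order efficiency in the sequential design of experiments," *Ann. Statist.*, vol. 12, 1984.

[8] S. P. Lalley and G. Lorden, "A control problem arising in the sequential design of experiments," *Ann. Probab.*, vol. 14, 1986.

[9] C. Peng and J. Cheng, "Beyond KL divergence in sequential experiment design," arXiv:2612.34882, 2026.

[10] "Two-regime Chernoff–KL duality and the exact double-logarithmic switching law for active sequential hypothesis testing," as cited in [9].

[11] J. Bartroff, "Asymptotically optimal multistage tests of simple hypotheses," *Ann. Statist.*, vol. 35, 2007.

[12] T. Brázdil, K. Chatterjee, A. Kučera, P. Novotný, D. Velan, and F. Zuleger, "Efficient algorithms for asymptotic bounds on termination time in VASS," arXiv:1804.10985, 2018.

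[13] F. Zuleger, "The polynomial complexity of vector addition systems with states," arXiv:1907.01076, 2019.

[14] H. F. Bohnenblust, S. Karlin, and L. S. Shapley, "Solutions of discrete, two-person games," in *Contributions to the Theory of Games I*, Princeton University Press, 1950.
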